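# The direction of bias in the rate of aging and the Makeham term under misspecified frailty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individual rate of aging is usually estimated with a gamma-frailty model, although frailty is not known to be gamma. We study what such fits estimate when that assumption fails. Suppose that individual mortality is Gompertz–Makeham, that frailty is a generalized gamma convolution with a small exponential moment, and that Poisson death counts are observed at no fewer ages than the model has parameters. As exposures grow, a misspecified fit always underestimates the rate of aging. This holds for all ages and exposure patterns, whether or not a Makeham term or a frailty variance is fitted. With $k$ gamma components, the worst-case relative bias is $\rho^{2k}$ up to powers of $k$, for an explicit $\rho<1$ determined by the frailty tail and the level of mortality at the oldest age. The ordinary lower Wald bound from an unconstrained fit remains asymptotically valid. Gompertz–Makeham and gamma-Gompertz–Makeham fits do not overestimate the Makeham term if no gamma component of the true hazard passes half its plateau within the age window, and one half is sharp. For cohort life tables with enough age intervals, discrete-frailty Gompertz fits with a fixed number of support points do not overestimate the rate of aging in the limit, whatever the frailty distribution.

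## 1 Introduction

The Gompertz slope of individual mortality is widely read as the rate of aging, and Vaupel (2010) conjectured that it is nearly the same for all humans. Population death rates do not show it directly. Background mortality flattens the log hazard at young ages, and the early deaths of frail individuals flatten it at old ages (Vaupel, Manton, and Stallard 1979). The gamma-Gompertz–Makeham model corrects for both effects. This model and its submodels supply the estimates on which the conjecture is tested (for example, Patricio 2025).

Patricio (2026) calibrates the likelihood-ratio test for the Makeham term in these models and stresses that the decision matters through its effect on the fitted slope. He also points out that his conclusions require a correctly specified age-dependent component. At national exposures, specification error can easily exceed sampling error. The gamma distribution has a justification as a limit among the oldest survivors (Abbring and van den Berg 2007), but that limit does not say what a gamma fit estimates on a given age window.

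It is classical that ignoring heterogeneity altogether biases duration dependence downward (Lancaster 1985). Once heterogeneity is modeled, but modeled wrongly, the correction could be too large or too small. The evidence known to us on this comes from examples and simulations (Heckman and Singer 1984; Baker and Melino 2000; Nicoletti and Rondinelli 2006; Missov and Németh 2016). Identification results (Ridder 1990; Liu 2026) describe what survival data can determine, but not where a misspecified fit lands. The closest general result we know is that of Lindsay (1989), whose moment fits of finite normal mixtures bound the component variance from one side.

We show that the error of maximum likelihood has a fixed sign over a large nonparametric class. The class consists of generalized gamma convolutions, the limits of sums of independent gamma variables, subject to a mild tail condition. We make four contributions.

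First, the limiting fitted slope never exceeds the individual rate of aging, and it equals that rate only if the model is correct. As a result, the usual lower confidence bound survives the loss of the gamma assumption. Second, we find the exact geometric rate at which the worst-case bias disappears as gamma components are added. Third, we find the sharp limit on the age window up to which the wrong frailty distribution cannot create a spurious Makeham term. Fourth, we prove a one-sided result for the discrete-frailty model of Heckman and Singer (1984) that needs no condition on the frailty distribution.

Our starting point is the rank calculation in Appendix C of Patricio (2026), which shows that certain determinants do not vanish. We use their signs. The same argument proves global identification for increasing hazards, which that paper assumes. It also proves that the adjusted Makeham and frailty scores are always negatively correlated, which that paper checks for one design.

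## 2 Fitting the wrong frailty distribution

We observe independent counts
$$D_i\sim\operatorname{Poisson}\{n\bar e_i\,\mu_0(x_i)\},\qquad 0\le x_1<\dots<x_m,$$
where the $\bar e_i>0$ are arbitrary and fixed, and $n\to\infty$. An individual with frailty $Z$ has hazard $\kappa_0+Z\lambda_0e^{\beta_0x}$, with $\kappa_0\ge0$ and $\lambda_0,\beta_0>0$. The function $\mu_0$ is the resulting population hazard. We assume:

- **(A1)** $Z$ is a generalized gamma convolution and is not identically zero.
- **(A2)** $s_0=\sup\{s:\mathbb Ee^{sZ}<\infty\}$ exceeds $\lambda_0/\beta_0$.

Condition (A1) covers constants and the gamma, inverse Gaussian, generalized inverse Gaussian and tempered stable laws, together with their independent sums (Hougaard 1986; Bondesson 1992). For gamma frailty, (A2) says that the population hazard increases with age. For human mortality, $\lambda_0/\beta_0$ is of order $10^{-4}$.

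We show in Appendix A that these conditions give
$$\mu_0(x)=\kappa_0+\int_{[0,\tau_0]}\frac{e^{\beta_0x}}{1+\tau e^{\beta_0x}}\,\nu(d\tau),\qquad \tau_0=\frac{\lambda_0}{\beta_0s_0-\lambda_0},\tag{1}$$
for a finite nonzero measure $\nu$. Each $\tau>0$ contributes a gamma-Gompertz curve. We write
$$Y_0=\tau_0e^{\beta_0x_m},$$
so that no component has passed the fraction $Y_0/(1+Y_0)$ of its plateau by the oldest fitted age.

The model $\mathcal M_k$ consists of the hazards
$$\mu(x)=\kappa+\sum_{j=1}^k\frac{w_je^{\beta x}}{1+\tau_je^{\beta x}},\qquad \kappa,w_j,\tau_j\ge0,\quad\beta>0,\tag{2}$$
and represents frailty as a sum of $k$ gamma variables. The case $k=1$ is gamma-Gompertz–Makeham with level $\lambda$ and frailty variance $\gamma$, where $w=\lambda\beta/(\beta-\lambda\gamma)$ and $\tau=\lambda\gamma/(\beta-\lambda\gamma)$. The omitted values $\lambda\gamma\ge\beta$ give nonincreasing hazards, which are never optimal for increasing rates (Appendix A.2).

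Fixing $\kappa$, $\tau$, or both at zero in $\mathcal M_1$ gives gamma-Gompertz, Gompertz–Makeham, and Gompertz. We call these three and $\mathcal M_1$ the *standard models*. A *model* is a standard model or some $\mathcal M_k$, and $p$ is its number of parameters, so that $p=2k+2$ for $\mathcal M_k$. Our only condition on the design is:

- **(A3)** $m\ge p$.

The log-likelihood divided by $n$ converges to
$$\ell(\mu)=\sum_i\bar e_i\{\mu_0(x_i)\log\mu(x_i)-\mu(x_i)\}.$$
Its maximizers over the model are the pseudo-true values (White 1982), which we mark with an asterisk. The profile $\ell_p(\beta)$ is the maximum of $\ell$ at slope $\beta$. Sample estimates, marked with a hat, are computed over $\beta\le\bar\beta$ for any fixed $\bar\beta>\beta_0$.

### 2.1 The direction of the bias

**Theorem 2.1 (The fitted slope is a lower bound).** *Assume (A1)–(A3). In every model, $\ell$ has a maximizer and $\ell_p$ is strictly decreasing on $[\beta_0,\infty)$. If $\mu_0$ belongs to the model, it is the only maximizing hazard and $\beta^*=\beta_0$. Otherwise every maximizer satisfies*
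$$\beta^*<\beta_0,$$
*and $\mathbb P(\hat\beta<\beta_0-\delta)\to1$ for some $\delta>0$.*

The theorem includes maximizers on the boundary. Whichever standard model the tests for $\kappa$ and $\gamma$ select, its limiting slope is therefore a lower bound. The proof, in Appendix B, writes the profile score for $\beta$ as a sum over subsets of ages in which all terms have the same sign.

Lognormal frailty satisfies (A1) (Thorin 1977) but not (A2). For the standard models this makes no difference over a wide range of parameters.

**Proposition 2.2 (Lognormal frailty).** *Let $Z$ be lognormal with mean one and variance in $(0,2]$, let $\lambda_0/\beta_0\le0.01$, and assume (A3). In each standard model, maximizers exist and all satisfy $\beta^*<\beta_0$.*

The argument also has consequences for correctly specified models.

**Proposition 2.3 (Global properties).**

*(a) Two nonconstant hazards in the same model that agree at $p$ ages are identical and have the same slope. In particular, four ages identify gamma-Gompertz–Makeham on $\lambda\gamma<\beta$.*

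*(b) Suppose that $\mu_0$ is a nonconstant member of the model and $m\ge p$. Every point of the model that has positive $w_j$ and distinct $\tau_j$, and at which all $p$ derivatives of $\ell$ vanish, has $\mu=\mu_0$.*

*(c) At $\kappa=\gamma=0$, the covariance $k_{12}$ of the scores for $\kappa$ and $\gamma$, adjusted for level and slope, is negative for every design with $m\ge4$.*

By (c), the excess rejection that Patricio (2026, Section 2.5) derives under $k_{12}<0$ occurs for every such design.

### 2.2 The size of the bias

Let $b_k(Y)$ be the supremum of $1-\beta^*/\beta_0$ over all maximizers in $\mathcal M_k$, and over all populations and designs that satisfy (A1)–(A3) with $Y_0\le Y$.

**Theorem 2.4 (Worst-case bias).** *For each $Y>0$ there are constants $c,C>0$, depending only on $Y$, such that for all $k\ge1$*
$$c\,k^{-7}\rho^{2k}\le b_k(Y)\le C\,k^2\rho^{2k},\qquad \rho=\frac{\sqrt{1+Y}-1}{\sqrt{1+Y}+1}.$$

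The upper bound does not depend on the exposures, the youngest age, or the Makeham term. The designs used for the lower bound have closely spaced ages. For a single gamma component we can also describe the fitted slope directly.

**Proposition 2.5 (What the slope estimates).** *Let $m\ge4$, and let $\mu_0$ be any positive $C^3$ hazard with $\mu_0'>0$ on $[x_1,x_m]$. At any point of $\mathcal M_1$ with $w>0$ at which all four derivatives of $\ell$ vanish, there is an age $\xi\in[x_1,x_m]$ such that*
$$\beta^2=3\left\{\frac{\mu_0''(\xi)}{\mu_0'(\xi)}\right\}^2-2\,\frac{\mu_0'''(\xi)}{\mu_0'(\xi)}.\tag{3}$$
*Under (A1) and (A2) this gives $1-3\{Y_0/(1+Y_0)\}^2\le\beta^2/\beta_0^2\le1$.*

Eq. (3) also shows that some condition like (A1) is needed. For the compound Poisson frailty of Aalen (1992), a gamma-Gompertz–Makeham fit can overestimate $\beta_0$ (Appendix C.3). Infinite divisibility alone is therefore not enough.

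### 2.3 The Makeham term

Let $T$ be the likelihood-ratio statistic for $\kappa=0$ against $\kappa>0$.

**Theorem 2.6 (The half-plateau rule).** *Assume (A1)–(A3), and fit Gompertz–Makeham or gamma-Gompertz–Makeham.*

*(a) Suppose that $Y_0\le1$ and that $\mu_0$ is not in the model. If $\kappa_0>0$, every maximizer has $\kappa^*<\kappa_0$. If $\kappa_0=0$, every maximizer has $\kappa^*=0$ and $\mathbb P(T=0)\to1$.*

*(b) For every $Y>1$ there are a population and a design with $Y_0=Y$ and $\kappa_0=0$ for which, in both models, $T/n$ converges in probability to a positive constant.*

Up to half the plateau, a fixed departure from the fitted frailty distribution within our class can hide background mortality but cannot imitate it. Beyond that point the test can reject a true null hypothesis with probability tending to one, whatever fixed critical value is used.

### 2.4 A lower confidence bound

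To avoid boundary effects, we now drop the sign constraints on $\kappa$ and the $\tau_j$ in Eq. (2). Let $\Theta$ be a compact set of parameters on which $\beta>0$, $w_j>0$ and $\tau_1<\dots<\tau_k$, and on which $\mu$ and all denominators are positive over $[x_1,x_m]$. Take any solution of the sample likelihood equations in $\Theta$, and put
$$L=\hat\beta-z_{1-\alpha}\,\widehat{\mathrm{se}}(\hat\beta).$$
Here $z_{1-\alpha}$ is the normal quantile and the standard error comes from the model's Fisher information. Put $L=0$ if there is no solution.

**Theorem 2.7 (Validity of the parametric bound).** *Let $m\ge2k+2$, $0<\alpha\le\frac12$ and $b>0$, and let $\mathcal K\subset(0,\infty)^m$ be compact. Then*
$$\limsup_{n\to\infty}\ \sup\,\mathbb P(L>b)\le\alpha,$$
*where the supremum is over all populations that satisfy (A1) and (A2), have $\beta_0\le b$, and have rates $(\mu_0(x_i))_i$ in $\mathcal K$.*

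When the model is correct, $L$ is the ordinary Wald bound, so the protection has no first-order cost. No finite upper bound is available over this class. For every $b>\beta_0$, some population in the class has rate of aging $b$ and exactly the same death rates at the fitted ages (Appendix E).

### 2.5 When the frailty distribution is unrestricted

Consider now a cohort followed from its starting age $x_0=0$. Deaths are counted in the intervals $[x_i,x_{i+1})$, where $0=x_0<x_1<\dots<x_m<x_{m+1}=\infty$. We fit the survival function
$$S(x)=\sum_{j=1}^k\pi_j\exp\{-z_j(e^{\beta x}-1)\},\qquad z_j\in[0,\infty],\tag{4}$$
where the $\pi_j$ are probabilities. Let $\ell_p(\beta)$ now denote the profile of the expected multinomial log-likelihood.

**Theorem 2.8 (Discrete-frailty fits).** *Let individual hazards be $K+Ze^{Bx}$, where $(K,Z,B)$ has any joint distribution with $K\ge0$, $Z>0$ and $0<B\le\beta_0$. If $m\ge2k$, then $\ell_p$ is strictly decreasing on $[\beta_0,\infty)$. Unless the true survival function has the form (4) with $\beta=\beta_0$, some $\beta<\beta_0$ has $\ell_p(\beta)>\ell_p(\beta_0)$.*

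*The same statements hold for Weibull mixtures, with individual cumulative hazards $Zx^B$ and with $x^\beta$ in place of $e^{\beta x}-1$.*

The limiting slope is thus a lower bound on the largest individual rate of aging, even if background mortality, level and slope all vary between individuals. The fitted model here has no separate Makeham term.

## 3 Numerical illustration

We take the schedule used by Patricio (2026), $\lambda_0=2\times10^{-5}$ and $\beta_0=0.1$, and add inverse Gaussian frailty with mean one and variance $0.2$. Then $s_0=2.5$ and $\tau_0\approx8.0\times10^{-5}$. Table 1 evaluates our formulas and involves no simulation.

**Table 1.** The local slope of Eq. (3) at age $x$, and the factor $\rho^2$ for a window ending at $x$.

| Age $x$ | $\tau_0e^{\beta_0x}$ | Local slope divided by $\beta_0$ | $\rho^2$ |
|---|---|---|---|
| 70 | 0.09 | 0.995 | 0.0004 |
| 80 | 0.24 | 0.97 | 0.003 |
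| 90 | 0.65 | 0.88 | 0.015 |
| 100 | 1.76 | 0.68 | 0.062 |

The local bias is negligible at age 70 and substantial at the old ages often used to estimate the rate of aging. Theorem 2.6(a) applies to windows that end by age 94.

The bias also depends on the level of mortality. Halving $\lambda_0$ raises the local ratio at age 90 from $0.88$ to $0.95$. A decline in the level alone can therefore look like an increase in the rate of aging.

## 4 Conclusion

Within the class (A1)–(A2), the slope of a gamma-frailty fit remains interpretable when frailty is not gamma. Its limit is a lower bound on the individual rate of aging, and the worst-case gap closes geometrically as components are added. Up to half the plateau, the Makeham term of the standard fits is a lower bound as well.

These results have limits. They are asymptotic in exposure with $k$ fixed, and we have not balanced bias against the variance of larger models. They take the form of individual mortality as given and do not address period effects. Finally, two lower bounds do not order two populations, so a difference between fitted slopes may be a difference between biases.

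# Proofs and technical results

## A Representation and existence

### A.1 The class of hazards

A generalized gamma convolution satisfies
$$-\log\mathbb Ee^{-sZ}=z_0s+\int_{(0,\infty)}\log(1+s/t)\,U(dt)$$
for some $z_0\ge0$ and some measure $U$ (Bondesson 1992). The derivative, $z_0+\int(s+t)^{-1}U(dt)$, continues analytically with real values across $(-s_0,0]$. By Stieltjes inversion, $U$ is carried by $[s_0,\infty)$. With $t_0=\lambda_0/\beta_0$, the population hazard is
$$\mu_0(x)=\kappa_0+\lambda_0e^{\beta_0x}\Big\{z_0+\int\frac{U(dt)}{t-t_0+t_0e^{\beta_0x}}\Big\}.\tag{A.1}$$
Substituting $\tau=t_0/(t-t_0)$ gives Eq. (1). The substitution is reversible, so every finite nonzero $\nu$ with bounded support arises from a population satisfying (A1) and (A2).

Let $\mathcal C_b$ be the set of hazards $f(e^{bx})$ with
$$f(y)=c_0+c_1y+\int_{(0,\infty)}\frac y{y+t}\,\sigma(dt),\qquad c_0,c_1\ge0,\quad\int\frac{\sigma(dt)}{1+t}<\infty.\tag{A.2}$$
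These $f$ are the complete Bernstein functions (Schilling, Song, and Vondraček 2012). Eq. (1) places $\mu_0$ in $\mathcal C_{\beta_0}$.

For $0<a<1$ and $\tau\ge0$, integration around the negative axis gives
$$\frac{y^a}{1+\tau y^a}=\int_0^\infty\frac y{y+t}\,\varphi_\tau(t)\,dt,\qquad\varphi_\tau(t)=\frac{\sin\pi a}\pi\,\frac{t^{a-1}}{|1+\tau t^ae^{i\pi a}|^2}.\tag{A.3}$$
Taking $a=b/\beta$ shows that $\mathcal C_b\subset\mathcal C_\beta$ for $\beta>b$. It also shows that a nonconstant member of $\mathcal C_b$, written as a member of $\mathcal C_\beta$, has a measure $\sigma$ with positive density.

### A.2 Maximizers

Write each component in Eq. (2) as a multiple of $(1+\tau)e^{\beta x}/(1+\tau e^{\beta x})$. This function is positive and continuous on $(\tau,\beta)\in[0,\infty]\times[0,\infty)$. For bounded $\beta$ and rates in a compact subset of $(0,\infty)^m$, the criterion tends uniformly to $-\infty$ as the sum of $\kappa$ and the multipliers tends to $0$ or $\infty$. We may therefore maximize over a compact set.

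By the maximum theorem, the profile is continuous in $\beta$ and in the rates, and the set of maximizers is compact and upper semicontinuous. Since $D_i/(n\bar e_i)\to\mu_0(x_i)$ in probability, sample maximizers approach the set of maximizers of $\ell$.

The added values $\tau=\infty$ and $\beta=0$ give either a constant component that $\kappa$ absorbs or a constant hazard. We now exclude constant hazards. The best constant $\bar c$ is the exposure-weighted mean rate. The derivative of $\ell$ at $\bar c$ in a direction $g$ is
$$\sum_i\bar e_i\{\mu_0(x_i)/\bar c-1\}g(x_i).$$
Because $\mu_0$ is strictly increasing, this is positive for strictly increasing $g$. The direction $g=x$ excludes $\beta=0$. At a fixed $\beta>0$, we use $g=e^{\beta x}$ in models with a Makeham term and $g=-e^{-\beta x}$ in gamma-Gompertz. The Gompertz model has no constant member at such a slope.

For nonincreasing $g$ the derivative is nonpositive. By concavity of $\ell$, no nonincreasing hazard improves on $\bar c$.

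## B Proof of Theorem 2.1 and Propositions 2.2 and 2.3

### B.1 Divided differences

Fix $\beta>0$ and put $y=e^{\beta x}$. Consider a hazard
$$R(y)=\epsilon\kappa+\eta w_0y+\sum_{j=1}^l\frac{w_jy}{1+\tau_jy},\qquad\epsilon,\eta\in\{0,1\},\quad l+\eta\ge1.\tag{B.1}$$
Here all $w_j$ are positive, and the $\tau_j$ are distinct real numbers, nonzero if $\eta=1$. We require $R$ and the denominators to be positive on $[y_1,y_m]$. There are $d=2l+\epsilon+\eta$ parameters besides $\beta$, and we assume $m\ge d+1$.

We call $R$ *stationary* if the derivatives of $\ell$ in these $d$ parameters vanish, and *fully stationary* if $\partial\ell/\partial\beta$ vanishes too. Any maximizer at fixed slope in one of our models is stationary, with $d+1\le p$. To see this, delete components of zero weight, merge those with equal $\tau_j$, record a component with $\tau_j=0$ as $w_0y$, and take $\epsilon=1$ exactly when $\kappa>0$.

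Let $Q(y)=\prod_{j\le l}(1+\tau_jy)$, and for any function $f$ write $\tilde f=y^{\epsilon-1}Q^2f$. The $d$ derivatives of $R$ are linearly independent by partial fractions. They all lie in the $d$-dimensional space
$$\mathcal N=\{f:\tilde f\text{ is a polynomial of degree at most }d-1\},$$
so they span it. This space contains $R$ and $yR'$. The derivative with respect to $\beta$ is
$$s(y)=\beta^{-1}yR'(y)\log y.$$

For a set $I$ of $d+1$ positive points, let $g[I]$ be the divided difference of $g$ on $I$, and let $\omega_I(t)=\prod_{y\in I}(y+t)$. If $P$ is a polynomial of degree at most $d$, division by $y+t$ gives
$$\Big(\frac{P(y)}{y+t}\Big)[I]=\frac{(-1)^dP(-t)}{\omega_I(t)}.\tag{B.2}$$
Apply this with $P=y^\epsilon Q^2$, and note that $(-1)^{d+\epsilon}=(-1)^\eta$. For $f$ as in Eq. (A.2), we obtain
$$(-1)^\eta\tilde f[I]=\frac{(1-\epsilon)c_0}{\omega_I(0)}+(1-\eta)c_1\prod_j\tau_j^2+\int\frac{t^\epsilon Q(-t)^2}{\omega_I(t)}\,\sigma(dt)\ \ge0.\tag{B.3}$$
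Inequalities of this kind belong to Loewner's theory of monotone matrix functions (Donoghue 1974; Heinävaara 2019).

The polynomial $W=Q^2R'$ is a nonzero sum of squares, and $y^\epsilon W$ has degree at most $2l-2+2\eta+\epsilon\le d-1$. We have $\beta\tilde s=y^\epsilon W\log y$ and
$$\log y=\int_0^\infty\{(1+t)^{-1}-(y+t)^{-1}\}\,dt.$$
Eq. (B.2) therefore gives the opposite sign for the slope:
$$(-1)^\eta\tilde s[I]=-\frac1\beta\int_0^\infty\frac{t^\epsilon W(-t)}{\omega_I(t)}\,dt<0.\tag{B.4}$$
In particular, no nonzero element of $\mathcal N+\mathbb Rs$ vanishes at $d+1$ ages. The Fisher information is thus nonsingular.

### B.2 Two lemmas

Write the true hazard as $f(y)$, and put
$$r=f-R,\qquad\langle g,h\rangle=\sum_i\frac{\bar e_i\,g(y_i)h(y_i)}{R(y_i)}.$$
Stationarity means that $r\perp\mathcal N$, and $\partial\ell/\partial\beta=\langle r,s\rangle$.

**Lemma B.1.** *Suppose that the true hazard lies in $\mathcal C_b$ and that $R$ is stationary at a slope $\beta\ge b$. Then $\partial\ell/\partial\beta\le0$, with equality only if $R\equiv f$ and $\beta=b$.*

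*Proof.* We have $\langle g,h\rangle=\sum_iv_i\tilde g(y_i)\tilde h(y_i)$ for some weights $v_i>0$. Under these weights, form the matrix of inner products between $(1,y,\dots,y^{d-1},\tilde r)$ and $(1,y,\dots,y^{d-1},\tilde s)$. Since $r\perp\mathcal N$, its determinant is $\Delta\langle r,s\rangle$, where $\Delta>0$ is the Gram determinant of the monomials. The Cauchy–Binet formula, together with $\tilde R[I]=0$, gives
$$\Delta\,\langle r,s\rangle=\sum_I\Big(\prod_{y_i\in I}v_i\Big)V_I^2\;\tilde f[I]\;\tilde s[I].\tag{B.5}$$
The sum is over sets of $d+1$ design points, and $V_I$ is the Vandermonde determinant.

Because $\mathcal C_b\subset\mathcal C_\beta$, Eqs. (B.3) and (B.4) make every term nonpositive. If the sum is zero, the three terms in Eq. (B.3) vanish for one $I$, and hence for every set of $d+1$ positive points. Then $f\in\mathcal N$. The residual $r$ lies in $\mathcal N$ and is orthogonal to it, so $r\equiv0$. In particular, $f$ is nonconstant. Its measure $\sigma$ is carried by the zeros of $Q(-t)$, which by Appendix A.1 is impossible if $\beta>b$. ∎

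The second lemma is the usual oscillation argument for Chebyshev systems (Karlin and Studden 1966).

**Lemma B.2.** *If $f$ is continuous and $R$ is fully stationary, then $r$ has at least $d+1$ distinct zeros in $[y_1,y_m]$.*

*Proof.* This is clear if $r$ vanishes at all design points. Otherwise, suppose that its nonzero values at those points have $j\le d$ sign changes. Choose points $\zeta_1,\dots,\zeta_j$ outside the design that separate the runs of equal sign.

If $j<d$, put $\tilde g(y)=\prod_{i\le j}(y-\zeta_i)$. If $j=d$, multiply this product by $\tilde s[\zeta_1,\dots,\zeta_d,y]$, which has constant sign by Eq. (B.4). The result is $\tilde s$ minus its interpolating polynomial.

In both cases $g\in\mathcal N+\mathbb Rs$, and the nonzero terms of $\langle r,g\rangle$ share one sign. This contradicts $\langle r,g\rangle=0$. ∎

### B.3 Proof of Proposition 2.3

For (a), take the $p$ ages as a design. Treat the hazard with the smaller slope as the truth and the other as $R$. The residuals at the design points are zero, so $R$ is fully stationary and the equality case of Lemma B.1 applies.

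For (b), Lemma B.2 gives $p$ ages at which $\mu=\mu_0$, and (a) applies.

For (c), divide all derivatives by the Gompertz hazard. The nuisance directions become $1$ and $x$. The directions for $\kappa$ and $\gamma$ become $e^{-\beta x}/\lambda$ and $-\lambda(e^{\beta x}-1)/\beta$. The calculation leading to Eq. (B.5), carried out in the variable $x$, writes $k_{12}$ as a positive combination of products of their second divided differences. The first function is strictly convex and the second is strictly concave, so $k_{12}<0$. ∎

### B.4 Proof of Theorem 2.1

Let $\beta>\beta_0$, and apply Lemma B.1 to a maximizer at that slope. Its derivative in $\beta$ is negative, so $\ell_p(\beta')>\ell_p(\beta)$ for all $\beta'$ slightly below $\beta$. On any compact subinterval of $[\beta_0,\infty)$, the continuous function $\ell_p$ therefore attains its maximum only at the left end. This proves strict monotonicity. Appendix A.2 then gives a global maximizer with slope in $(0,\beta_0]$.

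If $\mu_0$ is not in the model, the derivative is also negative at $\beta=\beta_0$. Every maximizer then has $\beta^*<\beta_0$, and the statement about $\hat\beta$ follows from Appendix A.2.

If $\mu_0$ is in the model, its slope as a member of the model is $\beta_0$, as one sees by letting $x\to-\infty$ in Eqs. (1) and (2). Every maximizer agrees with $\mu_0$ at all $m$ ages, so Proposition 2.3(a) completes the proof. ∎

### B.5 Proof of Proposition 2.2

The preceding proof applies once we know that $\mu_0$ is strictly increasing and that $(-1)^\eta\tilde f^{(d)}>0$ on the window for every $\beta\ge\beta_0$.

Eq. (A.1) holds with $z_0=0$. Put $z=t_0e^{\beta_0x}$ and $H=z-t_0\ge0$. Then $\mu_0=\kappa_0+\beta_0F(z)$, where $F(z)=z\int(H+t)^{-1}U(dt)$ and
$$F^{(j)}(z)=(-1)^{j-1}j!\int\frac{t-t_0}{(H+t)^{j+1}}\,U(dt),\qquad j\ge1.$$
For polynomials $q$ of degree at most one, define
$$J_H(q)=\int\frac{(t-t_0)\,q(t)^2}{(H+t)^4}\,U(dt).$$

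The cumulants of $Z$ are $C_j=(j-1)!\int t^{-j}U(dt)$. For variance $v$, the first four are $1$, $v$, $v^2(v+3)$ and $v^3(16+15v+6v^2+v^3)$. In the basis $(t,1)$, the form $J_0$ has diagonal entries
$$C_1-t_0C_2\ge0.98,\qquad C_3/2-t_0C_4/6\ge1.24\,v^2,$$
and off-diagonal entry $C_2-t_0C_3/2\in(0,v]$. It is therefore positive definite.

For any positive increasing $\psi$, we have $(t-t_0)\psi(t)\ge(t-t_0)\psi(t_0)$. Taking $\psi=t^4/(H+t)^4$ shows that $J_H$ is positive definite. In the basis $(H+t,1)$, this says that $F'>0$ and $\mathcal SF>0$, where
$$\mathcal SF=F'''/F'-\tfrac32(F''/F')^2$$
is the Schwarzian derivative. Taking $\psi=t^4/(H+t)^3$ and using $J_0(1)>0$ shows that $F''<0$.

Now $f(y)=\kappa_0+\beta_0F(t_0y^a)$ with $a=\beta_0/\beta\le1$. The constant contributes the correct weak sign by Eq. (B.3), so we may drop it. Four cases remain.

- *Gompertz.* We have $(f/y)'<0$ because $\{F(z)/z\}'<0$.
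- *Gompertz–Makeham.* We have $f''<0$ because $F'>0$ and $F''<0$.
- *Gamma-Gompertz–Makeham.* The chain rule $\mathcal S(F\circ g)=(\mathcal SF\circ g)\,g'^2+\mathcal Sg$ and the identity $\mathcal S(y^a)=(1-a^2)/(2y^2)$ give $\mathcal Sf>0$. Hence $(Q^2f)'''=f'''Q^2+6f''QQ'+6f'Q'^2$ is a positive definite form in $(Q,Q')$.
- *Gamma-Gompertz.* In the same way, $(Q^2f/y)''$ is positive if $g=y/f$ has $g''<0$. Put $\chi(z)=z/F(z)$. Then $\chi''<0$ by the Cauchy–Schwarz inequality, and $z\chi'/\chi<1$ because $F'>0$. Therefore
$$y^2g''/g=-a(1-a)(1-z\chi'/\chi)+a^2z^2\chi''/\chi<0.\qquad∎$$

## C Proof of Theorem 2.4 and Proposition 2.5

Put $z=Ye^{\beta_0(x-x_m)}$, so that the window lies in $(0,Y]$. In this variable, the populations with $Y_0\le Y$ are exactly the nonconstant functions (A.2) whose measure $\sigma$ is carried by $[1,\infty)$. A member of $\mathcal M_k$ with slope $a\beta_0<\beta_0$ is a constant plus a nonnegative combination of $k$ functions (A.3).

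### C.1 The upper bound

We may assume that $k\ge2$ and $a=\beta^*/\beta_0<1$. A maximizer is then fully stationary.

*The fit meets $\mu_0$ at $2k$ points.* If $l+\eta=k$, then $d+1\ge2k$ and Lemma B.2 applies. If $l+\eta<k$, another component may be added. In the notation of Appendix B, this gives
$$\Psi(t)=\langle r,y/(y+t)\rangle\le0\qquad\text{for all }t>0.$$
Unless $-t$ is a pole of $R$, the function $y\{R'(y)-R'(-t)\}/(y+t)$ lies in $\mathcal N$, as does $yR'$. The integral formula for $\log y$ then gives
$$0=\beta\langle r,s\rangle=-\int_0^\infty R'(-t)\Psi(t)\,dt.$$
Since $R'(-t)>0$, we have $\Psi\equiv0$. The functions $t\mapsto(y_i+t)^{-1}$ are linearly independent, so $r$ vanishes at all $m\ge2k$ design points.

*A polynomial of Chebyshev–Markov type.* Let $z_1,\dots,z_{2k}\in(0,Y]$ be distinct points of agreement. Put $M=2k-3$ and $\zeta^2=1-t$, and define
$$A(\zeta)=\prod_{i\le M}\big(\sqrt{1+z_i}+\zeta\big),\qquad\Pi(t)=\tfrac14\{A(\zeta)-A(-\zeta)\}^2.$$
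Then $\Pi$ is a polynomial in $t$ of degree at most $M$, and $A(\zeta)A(-\zeta)=\prod_{i\le M}(z_i+t)$. With $B=A(\zeta)/A(-\zeta)$, define
$$G(t)=\frac{t\,\Pi(t)}{\prod_{i\le2k}(z_i+t)}=\frac t{\prod_{i>M}(z_i+t)}\cdot\frac{B+B^{-1}-2}4.$$

For $t\ge1$, $\zeta$ is imaginary and $|B|=1$, so $-t^{-2}\le G(t)\le0$. For $0\le t\le1$, take $\zeta\ge0$. Then $G\ge0$ and
$$B\ge\left(\frac{\sqrt{1+Y}+\zeta}{\sqrt{1+Y}-\zeta}\right)^M.$$
For $t\le1/(2M)$, this bound is at least $c\rho^{-M}$ and is also bounded away from one, with constants depending only on $Y$. Hence
$$\int_0^1G(t)\,dt\ge c\,M^{-2}\rho^{-M}.\tag{C.1}$$

*Comparison of the two hazards.* Multiply a hazard by $\Pi(-z)$ and take its divided difference on $z_1,\dots,z_{2k}$. This operation sends $1$ and $z$ to zero, and it sends $z/(z+t)$ to $G(t)$. Its value on $\mu_0$ is nonpositive, and so its value on the fit is nonpositive. Some component of the fit therefore has $\int G\varphi_\tau\le0$.

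Put $E(v)=|1+\tau ve^{i\pi a}|^2$. For $t\le1$ we have $t^{a-1}/E(t^a)\ge(1+\tau)^{-2}$. It follows that
$$\int_0^1G(t)\,dt\le J,\qquad J=(1+\tau)^2\int_1^\infty\frac{t^{a-3}}{E(t^a)}\,dt.$$

We claim that $J\le90/(1-a)$. If $a\le\frac12$, then $E\ge1+\tau^2$ on the range of integration, and $J\le2$. If $a>\frac12$, the substitution $v=t^a$ gives
$$J\le2(1+\tau)^2\int_1^\infty\frac{dv}{v^2E(v)}.$$
For $\tau\ge2$, we have $\sqrt E\ge(1+\tau)/3$, so $J\le18$. For $\tau<2$, the inequality $1\le\sqrt E+\tau v$ gives $1/(v^2E)\le2/v^2+2\tau^2/E$, and
$$\int_0^\infty\frac{\tau^2\,dv}{E(v)}=\frac{\tau\pi a}{\sin\pi a}\le\frac2{1-a}.$$
This proves the claim. Together with Eq. (C.1), it gives $1-a\le Ck^2\rho^{2k}$. ∎

### C.2 The lower bound

Any function (A.2) can be written as
$$f(z)=f(Y)+\int\frac{z-Y}{1+u(z-Y)/Y}\,\Gamma(du).\tag{C.2}$$
Here $\Gamma$ is the image of $t(Y+t)^{-2}\sigma(dt)$ under $u=Y/(Y+t)$, with an added atom $c_1$ at zero. Up to additive constants, the populations with $Y_0\le Y$ correspond to the finite nonzero measures on $[0,u_0]$, where $u_0=Y/(1+Y)$.

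Differentiating Eq. (C.2) shows that the normalized measure $\Gamma$ has
$$\text{mean }-\frac{Yf''(Y)}{2f'(Y)},\qquad\text{variance }\frac{Y^2}6\,\mathcal Sf(Y).\tag{C.3}$$
For $f=z^a/(1+\tau z^a)$, the variance is $(1-a^2)/12$. The mean covers $[\frac{1-a}2,\frac{1+a}2)$ as $\tau$ varies.

Set $1-a=ck^{-7}\rho^{2k}$, with $c=c(Y)$ small. Choose $k$ such components, each with $\Gamma$-mass $1/k$, whose means are the Chebyshev nodes
$$u_j=u_0\sin^2\{(2j-1)\pi/(4k)\},\qquad j=1,\dots,k.$$
Let $F$ be their sum and $\Gamma$ its measure.

Take a nonzero polynomial $q$ of degree at most $k-1$, with maximum modulus $\|q\|$ on $[0,u_0]$, and put $P(u)=u(u_0-u)q(u)^2$. We use three standard bounds:

- The nodes satisfy $u_j(u_0-u_j)\ge u_0^2/(4k^2)$.
- Discrete orthogonality of the Chebyshev polynomials gives $k^{-1}\sum_jq(u_j)^2\ge\|q\|^2/(2k)$.
- Chebyshev's growth bound gives $|q|\le\rho^{-k}\|q\|$ on $[0,1]$. Markov's inequality then gives $|P''|\le64k^4\rho^{-2k}\|q\|^2$ there.

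A Taylor expansion about each component's mean now yields
$$\int P\,d\Gamma\ge\|q\|^2\left\{\frac{u_0^2}{8k^3}-\frac{1-a^2}{24}\,64k^4\rho^{-2k}\right\}>0$$
for small $c$. Nonzero squares of polynomials also have positive integral, because $\Gamma$ has a density.

By the Markov–Lukács theorem, a polynomial of degree at most $2k$ that is nonnegative on $[0,u_0]$ is a square plus a polynomial of the form $P$. So $\Gamma$ gives positive integral to every such nonzero polynomial. Equivalently, its moments of orders $0,\dots,2k$ lie in the interior of the moment cone of $[0,u_0]$ (Karlin and Studden 1966).

Take $2k+2$ distinct nodes, the largest equal to $Y$. As they approach $Y$, the successive divided differences of orders $1,\dots,2k+1$ of the kernel in Eq. (C.2) converge uniformly to $(-u/Y)^j$, for $j=0,\dots,2k$. An interior point of a convex cone is a strictly positive combination of a basis drawn from the cone, and such a representation survives small perturbations. For nodes close to $Y$, some measure on $[0,u_0]$ therefore reproduces all these divided differences of $F$.

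After adding suitable nonnegative Makeham terms, we have a population with $Y_0\le Y$ that agrees at all $2k+2$ ages with a member of $\mathcal M_k$ of slope $a\beta_0$. That member maximizes $\ell$, so $b_k(Y)\ge1-a$. ∎

### C.3 Proof of Proposition 2.5 and a counterexample

By Lemma B.2, $f$ and $R$ agree at four points, so $f'=R'=w/Q^2$ at three. Thus $(f')^{-1/2}$ agrees with a linear function at three points. Its second derivative, $-\frac12(f')^{-1/2}\mathcal Sf$, must vanish somewhere. The chain rule gives
$$\mathcal S\mu_0=\beta^2y^2\,\mathcal Sf-\beta^2/2,$$
so $\beta^2=-2\mathcal S\mu_0(\xi)$ at that age. This is Eq. (3).

Under (A1) and (A2), apply the same chain rule with slope $\beta_0$, and use Eq. (C.3) at the age $\xi$. We obtain $\beta^2=\beta_0^2(1-12V)$, where $V$ is the variance of a distribution on $[0,Y_0/(1+Y_0)]$. The stated bounds follow. ∎

The power-variance family has $\mu_0-\kappa_0\propto z(1+z)^{-c}$, where now $z=\tau_0e^{\beta_0x}$. The value $c=\frac12$ is inverse Gaussian, and $c>1$ is compound Poisson. With $u=z/(1+z)$ and $q=(1-c)z/\{1+(1-c)z\}$, the right side of Eq. (3) divided by $\beta_0^2$ is
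$$1+2q^2-2(c+1)u^2+\{q-(c+1)u\}^2=1+6c(c-1)z^2+O(z^3).$$
This is the formula behind Table 1.

Fix $c>1$ and four ages. For small $\tau_0$, the function $e^{\beta_0x}(1+z)^{-c}$ is interpolated at those ages by a curve (2) with $k=1$ and parameters near $(\kappa,w,\tau,\beta)=(0,1,0,\beta_0)$. This follows from Eq. (B.4) and the inverse function theorem, with no sign constraints imposed. The argument above gives $\beta>\beta_0$. The function is then strictly concave in $e^{\beta x}$, so $\tau>0$. For large enough $\kappa_0$, the fitted constant is also positive. This exact fit is a maximizer in $\mathcal M_1$ with $\beta^*>\beta_0$.

## D Proof of Theorem 2.6

Rescale age so that $\beta_0=1$, and put $h=\mu_0-\kappa_0$. At age $x$, let $q=1/(1+\tau e^x)$, with $\tau$ distributed in proportion to $q\,\nu(d\tau)$. Let $M$ and $V$ be the mean and variance of $q$. Differentiating Eq. (1) gives
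$$h'/h=M,\qquad h''/h=\mathbb E(2q^2-q),\qquad h'''/h=\mathbb E(6q^3-6q^2+q).$$
Define the function $A$ by $h'/h=A(h)$. Then
$$A'(h)\,h'=(\log h)''=2V-M(1-M),\tag{D.1}$$
$$A''(h)\,\frac{h'^3}h=6M\,\mathbb E\{q(q-M)^2\}-2MV-4V^2.\tag{D.2}$$

*Part (a).* When $Y_0\le1$, we have $q\in[\frac12,1]$ throughout the window. Hence $V\le(1-M)(M-\frac12)\le\frac1{16}$.

Eq. (D.1) is then at most $-(1-M)^2$, so $A$ is strictly decreasing unless $\mu_0$ is Gompertz–Makeham. Eq. (D.2) is at least $V(M-4V)\ge V/4$, so $A$ is strictly convex unless $\mu_0\in\mathcal M_1$.

Consider a maximizer $\mu$ at which $\partial\ell/\partial\kappa=0$. It is fully stationary with $\epsilon=1$. Put $\delta=\kappa-\kappa_0$. The function $g=\mu-\kappa_0$ satisfies
$$g'=\phi(g),\qquad\phi(z)=\beta(z-\delta)\{1-\tau(z-\delta)/w\}.$$
By Lemma B.2, the inverse functions of $g$ and $h$ agree at $d+1$ positive values. By Rolle's theorem, $\phi(z)/z=A(z)$ at $d$ positive values $z_1,\dots,z_d$.

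If $\tau=0$, then $d=2$ and $\phi(z)/z=\beta(1-\delta/z)$. Since $A$ is strictly decreasing, $\delta<0$.

If $\tau>0$, then $d=3$. The second divided difference of $\phi(z)/z$ is $\phi(0)/(z_1z_2z_3)$, and it is positive because $A$ is strictly convex. Since $\phi(0)=-\beta\delta(1+\tau\delta/w)$, again $\delta<0$.

Every maximizer therefore has $\kappa^*<\kappa_0$, or else has $\kappa^*=0$ and $\partial\ell/\partial\kappa<0$. If $\kappa_0=0$, only the second case is possible. By Appendix A.2, the sample score for $\kappa$ is then negative at the sample maximizer with probability tending to one. This forces $\hat\kappa=0$ and $T=0$.

*Part (b).* Let $\nu$ have atoms at $0$ and $\tau_0$, so that frailty is a constant plus a gamma variable. At age $x_m$, let $\varepsilon$ be the probability of the second atom, and put $u_0=Y/(1+Y)>\frac12$. Eq. (D.1) equals
$$\varepsilon u_0\{2u_0-1-\varepsilon u_0\},$$
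which is positive for small $\varepsilon$. Choose $m\ge4$ ages close enough to $x_m$ that $\log h$ is strictly convex on the window.

Gamma-Gompertz hazards are log-concave, so they meet $h$ at most twice on the window. By Lemma B.2, a maximizer under $\kappa=0$ cannot have $\tau>0$. In both tests it is therefore a Gompertz hazard $\mu$, and it meets $h$ at exactly two ages.

The difference $h-\mu$ is negative between those two ages and positive outside them. The same holds for $1/\mu$ minus its chord through those ages. The likelihood equations say that the numbers $\bar e_i\{h(x_i)-\mu(x_i)\}$ annihilate linear functions of age. Hence
$$\frac{\partial\ell}{\partial\kappa}=\sum_i\frac{\bar e_i\{h(x_i)-\mu(x_i)\}}{\mu(x_i)}>0.$$
The maximum of $\ell$ is strictly larger when $\kappa$ is free, and $T/n$ converges to twice the difference. ∎

## E Proof of Theorem 2.7

The rate vectors of $\mathcal C_b$ form a closed cone, because it is generated by a compact curve in $(0,\infty)^m$ (Appendix A.2). Take a sequence of populations that attains the upper limit. Passing to a subsequence, their rate vectors $\boldsymbol\mu_n$ converge to some $\boldsymbol\mu_\infty\in\mathcal K$ in this cone. The observed rates $\hat{\boldsymbol\mu}_n$ converge in probability to the same limit.

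The event $L>b$ requires a solution of the likelihood equations in the compact set $\Theta_b=\Theta\cap\{\beta\ge b\}$. Represent $\boldsymbol\mu_\infty$ by a hazard in $\mathcal C_b$. By Lemma B.1, any solution in $\Theta_b$ at the rates $\boldsymbol\mu_\infty$ equals that hazard and has slope $b$. By partial fractions there is at most one such solution, $\boldsymbol\theta_\infty$. If there is none, compactness gives $\mathbb P(L>b)\to0$.

Otherwise, all sample solutions in $\Theta_b$ approach $\boldsymbol\theta_\infty$ in probability. The fit at $\boldsymbol\theta_\infty$ is exact, so the Jacobian of the equations is minus the Fisher information $\boldsymbol I$. This matrix is nonsingular by Eq. (B.4). The implicit function theorem gives a locally unique solution that is a smooth function of the rates. Write $\beta(\cdot)$ for its slope.

Lemma B.1 gives $\beta(\boldsymbol\mu_n)\le b$ for large $n$. The Poisson central limit theorem and the delta method give
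$$\sqrt n\{\beta(\hat{\boldsymbol\mu}_n)-\beta(\boldsymbol\mu_n)\}\xrightarrow{d}\mathcal N\big(0,(\boldsymbol I^{-1})_{\beta\beta}\big).$$
At this solution, $n\,\widehat{\mathrm{se}}^2$ converges to the same variance. Therefore
$$\mathbb P(L>b)\le\mathbb P\{\beta(\hat{\boldsymbol\mu}_n)-\beta(\boldsymbol\mu_n)>z_{1-\alpha}\widehat{\mathrm{se}}\}+o(1)\to\alpha.\qquad∎$$

For the remark after the theorem, let $b>\beta_0$. Eq. (A.3) writes the vector $(\mu_0(x_i)-\kappa_0)_i$ as an integral over $t>0$ of the vectors $(e^{bx_i}/(e^{bx_i}+t))_i$. By Carathéodory's theorem, it is a finite nonnegative combination of them. This gives a hazard of the form (1) with slope $b$.

## F Proof of Theorem 2.8

The step from residual signs to the gradient function follows Lindsay and Roeder (1992). We add the connection to the slope.

Fix $\beta\ge\beta_0$ and put $H=e^{\beta x}-1$. An individual's cumulative hazard is
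$$\frac K\beta\log(1+H)+\frac ZB\{(1+H)^{B/\beta}-1\}.$$
This is an unbounded Bernstein function of $H$. The true survival function is therefore $\int e^{-zH}G_0(dz)$ for a probability measure $G_0$ on $(0,\infty)$. If $\beta>\beta_0$, survival decays more slowly than every exponential in $H$, so $G_0$ has infinite support.

Let $p_i(z)$, $i=0,\dots,m$, be the interval probabilities for a support point $z$. They extend continuously to $[0,\infty]$, with all mass in the last interval at $z=0$ and in the first at $z=\infty$. By compactness, $\ell_p$ is continuous and a maximizing mixing distribution $G$ exists.

Let $z_1,\dots,z_l$ be the atoms of $G$ in $(0,\infty)$, with weights $\pi_j>0$. We have $l\ge1$, because the middle intervals have positive true probability. We show that $\partial\ell/\partial\beta<0$ whenever $G\ne G_0$.

Let $p_i^0$ and $p_i$ be the true and fitted probabilities. Put
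$$r_i=p_i^0/p_i-1,\qquad\Psi(z)=\sum_ir_ip_i(z).$$
Stationarity and the identity $\int\Psi\,dG=0$ give $\Psi=0$ at all atoms of $G$, and also $\Psi'(z_j)=0$. In particular, an atom at $0$ forces $r_m=0$, and an atom at $\infty$ forces $r_0=0$. For every other interval, $p_i^0-p_i$ is the integral, over the corresponding range of $H$, of
$$\Delta(H)=\int_{(0,\infty)}ze^{-zH}(G_0-G)(dz).$$

*The function $\Delta$ has at most $2l$ positive zeros.* Applying the operator $\prod_j(d/dH+z_j)^2$ to $\Delta$ gives
$$\int\prod_j(z_j-z)^2\,ze^{-zH}\,G_0(dz).$$
If this is positive, the claim follows from Rolle's theorem. Otherwise $G_0$ is carried by the $z_j$. Then $\Delta$ is a nonzero combination of $l$ exponentials and has fewer than $l$ zeros.

*The gradient function is positive off the atoms.* The $r_i$ have at most $2l$ sign changes. They are not all zero, since $\Delta$ would then vanish in each of at least $m+1-(k-l)>2l$ intervals.

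The function $\Psi(z)/z$ is the Laplace transform of the step function with values $r_i$. By Laguerre's rule of signs, the number of positive zeros of such a transform, counted with multiplicity, is at most the number of sign changes (Pólya and Szegő 1976, Part V). The double zeros $z_j$ use up this count, so $\Psi$ has one strict sign elsewhere on $(0,\infty)$. That sign is positive, because
$$\int\Psi\,dG_0=\sum_ip_ir_i^2>0.$$

*The slope.* We have $\partial e^{-zH}/\partial\beta=-(z/\beta)(1+H)\log(1+H)\,e^{-zH}$ and
$$(1+H)\log(1+H)=H+\int_0^\infty(e^{-tH}-1+tH)\,\frac{e^{-t}}{t^2}\,dt.$$
The derivative of $\ell$ is a linear functional of the change in survival. It sends $e^{-zH}$ to $\Psi(z)$ and $He^{-zH}$ to $-\Psi'(z)$, and both vanish at each $z_j$. Hence
$$\frac{\partial\ell}{\partial\beta}=-\frac1\beta\sum_{j\le l}\pi_jz_j\int_0^\infty\Psi(z_j+t)\,\frac{e^{-t}}{t^2}\,dt<0.$$
The condition $G\ne G_0$ holds for every $\beta>\beta_0$, and it holds at $\beta_0$ unless the model is correct at that slope. The argument of Appendix B.4 finishes the proof.

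For Weibull mixtures, take $H=x^\beta$. Then $ZH^{B/\beta}$ is again an unbounded Bernstein function. In the last step, use
$$H\log H=cH+\int_0^\infty\big(e^{-tH}-1+tH\,\mathbf 1_{t<1}\big)\,t^{-2}\,dt,$$
where $c$ is a constant. The rest of the argument is unchanged. ∎
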